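# THE WORST-CASE RATE OF LOCAL CONVERGENCE OF THE SYMMETRIC SCHUBERT METHOD

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The symmetric Schubert method, with unit steps and with the whole step used in the update, is known to converge locally and superlinearly to a minimizer at which the Hessian is positive definite and Lipschitz continuous. Under these hypotheses we show that its worst-case rate is decided by the graph of the sparseness structure. If some component of the graph is not complete, the worst relative error after $k$ steps, from starting data of small relative error $\delta$, lies between $(c\delta/\sqrt k)^k$ and $(3\delta/\sqrt k)^k$, where $c>0$ is an absolute constant. The lower bound comes from tridiagonal quadratics in three variables, which depend on $k$. For the same graphs there is a single run on $\frac12\|x\|^2$ whose error ratios are of order $1/k$, so that its R-order is one. If every component is complete and the graph has an edge, the worst error is $\exp(-\Theta(k^2))$ as $k\to\infty$, with constants depending on the dimension and the condition number.

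## 1. INTRODUCTION

Let $f:R^n\to R$ have gradient $g$, and let $x^*$ be a local minimizer at which the Hessian is positive definite and Lipschitz continuous. A sparseness structure is described by a graph $G$ on $\{1,\dots,n\}$. Let $Z$ be the space of symmetric matrices $A$ with $A_{ij}=0$ whenever $i\ne j$ and $ij$ is not an edge, and suppose that $\nabla^2f(x)\in Z$ near $x^*$. Given $x_0$ and $B_0\in Z$, the symmetric Schubert method is

$$
\begin{aligned}
&B_ks_k=-g(x_k),\qquad x_{k+1}=x_k+s_k,\qquad y_k=g(x_{k+1})-g(x_k),\\
&B_{k+1}=\arg\min\{\|B-B_k\|_F:\ B\in Z,\ Bs_k=y_k\}.
\end{aligned}\tag{1.1}
$$

The update is due to Marwil [9] and Toint [13]. For the complete graph it is the Powell symmetric Broyden update.

Marwil [9, Theorem 6.1] obtained local and linear convergence for a version in which relatively small components of $s_k$ are replaced by zero before updating. That safeguard later proved unnecessary, and it is not used here. Toint [14] proved superlinear convergence in a trust region setting, and the theory of Dennis and Walker [3] gives local Q-superlinear convergence of (1.1) itself. Steihaug [12] extended this to inexactly computed updates.

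Explicit error bounds of the form $(C/\sqrt k)^k$ are known for Broyden's method [5], [7] and for BFGS and DFP [6], [11]. In a fixed dimension such a bound can be very pessimistic: by Gay's theorem [4], Broyden's method converges $2n$-step quadratically. On the negative side, Liu, Li and Wen [8] constructed a nonquadratic function on which BFGS with exact line searches has Q-order one. That result concerns adjacent errors, not the R-order. We know of no earlier lower bound for the rate of (1.1), and of no result relating that rate to $G$.

Theorem 6.1 gives two-sided bounds for the worst relative error $W_k$ after $k$ steps. The starting data have relative error $\delta\le1/20$ in the sense of Definition 2.1.

* If some component of $G$ is not complete, then $W_k^{1/k}$ is of exact order $\delta/\sqrt k$, with absolute constants. This covers every irreducible structure other than the full one.
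* If all components are complete and $G$ has an edge, then $-\log W_k$ is of exact order $k^2$ as $k\to\infty$, for fixed $\delta$, dimension and condition number.

The upper bound $(3\delta/\sqrt k)^k$ follows by the standard argument of the papers just cited. The main new result is that it is attained, up to the constant, in three variables. The estimate for complete components shows that a missing entry inside a component is what causes the slow rate.

## 2. NOTATION AND TECHNICAL PRELIMINARIES

The Euclidean and spectral norms are written $\|\cdot\|$. Put

$$H=\nabla^2f(x^*),\quad e_k=x_k-x^*,\quad E_k=B_k-H,\quad q_k=\frac{\|e_{k+1}\|}{\|e_k\|},\quad r_k=\frac{\|E_ks_k\|}{\|s_k\|}.$$

If the iteration reaches $x^*$, it stays there, and we set $q_k=r_k=0$ from then on.

**Definition 2.1** Let $\kappa\ge2$ and $0<\delta\le1/20$. The class $\mathcal C(G,\kappa,\delta)$ consists of the problems $(f,x^*,x_0,B_0)$ with $x_0\neq x^*$ and $B_0\in Z$ that satisfy the following conditions. The function $f$ is $C^2$ near the ball $U=\{x:\|x-x^*\|\le\|e_0\|\}$, and $g(x^*)=0$. For some $\mu>0$ and $L\ge0$,

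$$\nabla^2f(x)\in Z,\qquad \|\nabla^2f(x)-H\|_F\le L\|x-x^*\|\qquad(x\in U),$$

$$\mu I\preceq H\preceq\kappa\mu I,\qquad L\|e_0\|\le\delta\mu,\qquad\|E_0\|_F\le\delta\mu .$$

Define $W_k$ to be the supremum of $\|e_k\|/\|e_0\|$ over this class.

Under the hypotheses of [9, Theorem 6.1], every start sufficiently close to $(x^*,H)$ with $x_0\ne x^*$ belongs to such a class. One takes for $L^2$ the sum of the squares of the Lipschitz constants of the rows.

Logarithms of determinants are familiar potentials in quasi-Newton theory [1], [11]. We apply one to the error matrix, at a variable scale $t$.

**Lemma 2.2** For $t>0$ and $n\times n$ matrices $X$, let $\Phi_t(X)=\log\det(I+t^{-2}XX^T)$. Let $u,z$ be unit vectors and $Q=I-uu^T$. Then

(a) $0\le\Phi_t(X)\le n\log(1+\|X\|^2/t^2)$ and $|\Phi_t(X)-\Phi_t(Y)|\le n\|X-Y\|/t$;

(b) $\Phi_t(QX)\le\Phi_t(X)$;

(c) $\Phi_t(XQ)\le\Phi_t(X)-(z^TXu)^2/(t^2+\|X^Tz\|^2)$.

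Proof: $\Phi_t(X)$ is the sum of $\log(1+\sigma^2/t^2)$ over the singular values $\sigma$ of $X$. This function of $\sigma\ge0$ has derivative in $[0,1/t]$. Corresponding singular values of $X$ and $Y$ differ by at most $\|X-Y\|$, and multiplication by $Q$ increases none of them. This gives (a) and (b).

For (c), let $V=t^2I+XX^T$. Since $t^2I+XQX^T=V-(Xu)(Xu)^T$,

$$\Phi_t(XQ)-\Phi_t(X)=\log\big(1-(Xu)^TV^{-1}Xu\big)\le-(Xu)^TV^{-1}Xu\le-\frac{(z^TXu)^2}{z^TVz}.$$

The last step is the Cauchy–Schwarz inequality. ∎

**Lemma 2.3** (Poincaré–Miranda [10]) Let $F:\prod_{i=1}^m[-c_i,c_i]\to R^m$ be continuous. Suppose that, for each $i$, $F_i(p)\ge0$ when $p_i=c_i$ and $F_i(p)\le0$ when $p_i=-c_i$. Then $F$ has a zero.

## 3. THE UPDATE AS A PROJECTION

For $s\ne0$, let $\Pi_s$ be the Frobenius projection of $Z$ onto $\{X\in Z:Xs=0\}$. Let $P$ set to zero the entries excluded by $G$. Taking the adjoint of $X\mapsto Xs$ shows that, for $E\in Z$,

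$$E-\Pi_sE=P(\lambda s^T+s\lambda^T)\quad\text{for some }\lambda\in R^n.\tag{3.1}$$

If $G$ is complete, then $\Pi_sE=QEQ$ with $Q=I-ss^T/s^Ts$. The next lemma belongs to the standard theory of least-change updates [2], [3].

**Lemma 3.1** Let $x_k,x_{k+1}\in U$, $s_k\ne0$, and $J_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$. Then

$$E_{k+1}=\Pi_{s_k}E_k+(I-\Pi_{s_k})(J_k-H),\tag{3.2}$$

$$\|E_{k+1}\|_F^2\le\|E_k\|_F^2-r_k^2+\|J_k-H\|_F^2,\tag{3.3}$$

$$-g(x_{k+1})=E_ks_k-(J_k-H)s_k.\tag{3.4}$$

Proof: We have $J_k\in Z$ and $J_ks_k=y_k$. Hence $B_{k+1}=J_k+\Pi_{s_k}(B_k-J_k)$, which is (3.2). The two terms of (3.2) are orthogonal. Also $E_ks_k=(E_k-\Pi_{s_k}E_k)s_k$, so $\|E_k-\Pi_{s_k}E_k\|_F\ge r_k$. This gives (3.3). Finally, $g(x_{k+1})=-B_ks_k+J_ks_k$. ∎

For $f(x)=\frac12x^THx$ the iteration therefore becomes

$$E_{k+1}=\Pi_{s_k}E_k,\qquad(H+E_{k+1})s_{k+1}=E_ks_k,\qquad Hx_k=-B_ks_k.\tag{3.5}$$

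**Lemma 3.2** Let $G'$ be an induced subgraph of $G$, with its vertices ordered first. Let $(x_k',B_k')$ be a run of (1.1) for $G'$ on $\frac12x^TH'x$. Then $((x_k',0),\,B_k'\oplus I)$ is a run for $G$ on $\frac12x^T(H'\oplus I)x$.

Proof: If this holds up to index $k$, then $s_k=(s_k',0)$ and $y_k=(y_k',0)$. The leading block of any matrix feasible in (1.1) is feasible for $G'$. So no feasible matrix is closer to $B_k'\oplus I$ than the feasible matrix $B_{k+1}'\oplus I$. ∎

## 4. PROPERTIES OF THE UPDATE IN THREE VARIABLES

In this section and the next, $n=3$ and $G$ has the edges $13$ and $23$. After reordering, $Z$ is the space of symmetric tridiagonal matrices. Vectors are written $(a,b)\in R^2\times R$. For $\theta\in\{0,1\}$ and $\eta>0$, take $f(x)=\frac12x^THx$ with

$$H=\begin{pmatrix}I&h\\h^T&1\end{pmatrix},\qquad h=\theta\,(4\eta,\eta^2)^T.\tag{4.1}$$

Throughout, $\eta$ is smaller than a suitable absolute constant, and all constants in $O(\cdot)$ are absolute.

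We consider error matrices whose only large entry is the $(3,3)$ entry. The small Schur complement of that entry governs the error ratio. Its off-diagonal element sits at the excluded position $(1,2)$, so the update can change it only indirectly, and slowly. The vector $h$ is chosen to balance even this slow change.

Let

$$a(\alpha)=(\cos\alpha,\sin\alpha)^T,\qquad a'(\alpha)=a(\alpha+\pi/2),\qquad\alpha_k^*=\pi/8+k\pi/4 .$$

**Definition 4.1** A *state* is a tuple $X=(d,\gamma,\varphi,\alpha,\beta)$ with $d>0$, $\gamma\in R^2$, $\varphi,\alpha,\beta\in R$ and $\sin2\varphi\ne0$. It represents the error matrix and step direction

$$E=\begin{pmatrix}K+d\gamma\gamma^T&d\gamma\\d\gamma^T&d\end{pmatrix},\qquad u=\begin{pmatrix}a(\alpha)\\ \beta-\gamma^Ta(\alpha)\end{pmatrix},$$

where

$$K=K(d,\gamma,\varphi)=\frac{2d\gamma_1\gamma_2}{\sin2\varphi}\,a'(\varphi)a'(\varphi)^T.$$

Given $\eta$, define $\nu$ and $\xi$ by

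$$\nu=\frac{2\gamma_1\gamma_2\sin(\alpha-\varphi)}{\sin2\varphi},\qquad\beta=\nu\,(h-\gamma)^Ta'(\varphi)+\eta^4\xi.\tag{4.2}$$

The state is *$(k,\eta)$-admissible* if

$$d\le1,\quad|\gamma_i-\eta|\le\tfrac{\eta}{10}\ \ (i=1,2),\quad|\varphi-\alpha_{k-1}^*|\le\tfrac1{10},\quad|\alpha-\alpha_k^*|\le\tfrac1{10},\quad|\xi|\le1.$$

Since $K_{12}=-d\gamma_1\gamma_2$, we have $E\in Z$. Direct multiplication gives

$$E\begin{pmatrix}a(\varphi)\\-\gamma^Ta(\varphi)\end{pmatrix}=0,\qquad Eu=d\begin{pmatrix}\nu a'(\varphi)+\beta\gamma\\ \beta\end{pmatrix}.\tag{4.3}$$

Conversely, suppose that a matrix in $Z$ has last column $(d\gamma,d)$ with $d>0$, and a null vector with first part $a(\varphi)$, where $\sin2\varphi\neq0$. Its Schur complement annihilates $a(\varphi)$ and has off-diagonal entry $-d\gamma_1\gamma_2$. So the matrix has the form in Definition 4.1.

In an admissible state, $\cos\alpha$, $\sin\alpha$, $\sin2\varphi$ and $\sin(\alpha-\varphi)$ are bounded away from zero. Thus $|\nu|$ lies between two positive constant multiples of $\eta^2$, the sign of $\nu$ depends only on $k$, and $\beta=O(\eta^3)$.

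**Lemma 4.2** Let $X$ be $(k,\eta)$-admissible. There are a state $X_+$, called the *successor* of $X$, and a number $\rho\neq0$, both continuous in $X$, such that

$$E_+=\Pi_uE,\qquad\rho\,(H+E_+)u_+=Eu.$$

They satisfy

$$\varphi_+=\alpha,\qquad d_+=d(1+O(\eta^4)),\qquad\gamma_+=\gamma+F(\gamma,\varphi,\alpha)+O(\eta^4),\tag{4.4}$$

$$\alpha_+=\varphi+\pi/2+O(\eta^2),\qquad\rho=d\nu(1+O(\eta^2)),\tag{4.5}$$

$$(1+d_+)\beta_+=\eta^4\xi/\nu+O(\eta^3),\tag{4.6}$$

where

$$F=\nu\big[\chi\,a'(\alpha)a(\alpha)^T\gamma-a(\alpha)a'(\varphi)^T(h-\gamma)\big],\qquad
\chi=\frac12\Big(\frac{\sin\alpha\sin\varphi}{\cos^2\alpha}+\frac{\cos\alpha\cos\varphi}{\sin^2\alpha}\Big).$$

Proof: Write $u=(a,b)$, $p=\nu a'(\varphi)$ and $v=Eu$. Then $b=-\gamma^Ta+O(\eta^3)$. By (4.2) and (4.3),

$$v_i=dp_i+O(d\eta^4)\quad(i=1,2),\qquad v_3=d(h-\gamma)^Tp+d\eta^4\xi=O(d\eta^3).$$

Multiplying (3.1) by $u$ gives

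$$(2a_i^2+b^2)\lambda_i+a_ib\lambda_3=v_i\quad(i=1,2),\qquad b(a_1\lambda_1+a_2\lambda_2)+(1+2b^2)\lambda_3=v_3.$$

The matrix of this system is $\operatorname{diag}(2a_1^2,2a_2^2,1)+O(\eta)$. So $\lambda$ is continuous in $X$ and $\lambda=O(d\eta^2)$. The last equation then gives $\lambda_3=O(d\eta^3)$. Substituting these bounds back,

$$\frac{\lambda_i}d=\frac{p_i}{2a_i^2}+O(\eta^4)\quad(i=1,2),\qquad
\frac{\lambda_3}d=(h-\gamma)^Tp+(\gamma^Ta)\sum_{j=1}^2\frac{p_j}{2a_j}+O(\eta^4).$$

The last column of $E_+$ is given by $d_+=d-2\lambda_3b$ and $d_+\gamma_{+,i}=d\gamma_i-\lambda_ib-\lambda_3a_i$. Hence $d_+=d(1+O(\eta^4))$ and

$$\gamma_{+,i}-\gamma_i=-a_i(h-\gamma)^Tp+(\gamma^Ta)\Big[\frac{p_i}{2a_i^2}-a_i\sum_{j=1}^2\frac{p_j}{2a_j}\Big]+O(\eta^4).$$

Since $a_1^2+a_2^2=1$, the bracket equals $-a_2\nu\chi$ for $i=1$ and $a_1\nu\chi$ for $i=2$. As $E_+u=0$, the matrix $E_+$ has the required form with $\varphi_+=\alpha$. This proves (4.4).

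Next solve $(H+E_+)(\tilde a,\tilde b)=v$. The leading block of $H+E_+$ is $I+O(\eta^2)$, the off-diagonal block is $O(\eta)$, and the last entry is $1+d_+$. Therefore $\tilde b=O(d\eta^3)$ and $\tilde a=d\nu a'(\varphi)+O(d\eta^4)$. So $\tilde a=\rho\,a(\alpha_+)$, with continuous $\rho$ and $\alpha_+$ satisfying (4.5).

Define $\beta_+$ by $\tilde b=\rho(\beta_+-\gamma_+^Ta(\alpha_+))$. The third equation of the system becomes

$$\rho\big[(h-\gamma_+)^Ta(\alpha_+)+(1+d_+)\beta_+\big]=d\nu(h-\gamma)^Ta'(\varphi)+d\eta^4\xi.$$

Divide by $\rho$, and use (4.5) and $\gamma_+-\gamma=O(\eta^3)$. This gives (4.6). ∎

We now add up the changes of $\gamma$ over four steps. Given $\eta$, introduce coordinates $w,z$ by

$$\gamma=\eta\,(1+w+z,\ 1+w-z)^T.\tag{4.7}$$

**Lemma 4.3** Let $X_k$ be $(k,\eta)$-admissible for $k=4j,\dots,4j+3$, with its angles within $\omega$ of $\alpha_{k-1}^*$ and $\alpha_k^*$. Suppose that each of the last three states has the same $\gamma$ as the successor of the preceding one. Let $w,z$ be the coordinates of $X_{4j}$. Let $\tilde w,\tilde z$ be those of the successor of $X_{4j+3}$, taken with respect to $\tilde\eta=\eta-8(1-\theta)\eta^3$. Then

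$$\tilde w=\big(1-8(2-\theta)\eta^2\big)w+R_1,\qquad\tilde z=\big(1+8(2-\theta)\eta^2\big)z+R_2,$$

where $R_1,R_2=O(\eta^2(w^2+z^2+\omega+\eta))$.

Proof: The function $F$ and its derivatives in the angles are $O(\eta^3)$, and its derivative in $\gamma$ is $O(\eta^2)$. Up to an error $O(\eta^3\omega+\eta^4)$, the total change of $\gamma$ is therefore $F_0+F_1+F_2+F_3$. Here $F_k=F(\gamma,\alpha_{k-1}^*,\alpha_k^*)$ and $\gamma$ is the initial value. We have used that $F$ is unchanged when $\pi$ is added to both angles.

From $\tan(\pi/8)=\sqrt2-1$ we obtain the following values.

| $k$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $\nu_k/(2\gamma_1\gamma_2)$ | $-1$ | $1$ | $1$ | $-1$ |
| $\chi_k$ | $2\sqrt2$ | $\sqrt2$ | $2\sqrt2$ | $\sqrt2$ |

Adding $\pi/2$ to an angle takes $a$ to $a'$ and $a'$ to $-a$. Also,

$$a(\alpha)a'(\varphi)^T+a'(\alpha)a(\varphi)^T=T(\alpha+\varphi),\qquad T(\psi)=\begin{pmatrix}-\sin\psi&\cos\psi\\ \cos\psi&\sin\psi\end{pmatrix}.$$

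Hence $F_k+F_{k+2}=\nu_k[\chi_kT(2\alpha_k^*)\gamma-T(k\pi/2)(h-\gamma)]$ for $k=0,1$, and

$$
\begin{aligned}
\sum_{k=0}^3F_k&=2\gamma_1\gamma_2\left[\begin{pmatrix}1&1\\1&-1\end{pmatrix}(h-\gamma)+\begin{pmatrix}1&-3\\-3&-1\end{pmatrix}\gamma\right]\\
&=-8\gamma_1\gamma_2\begin{pmatrix}\gamma_2-\theta\eta\\ \gamma_1-\theta\eta\end{pmatrix}+O(\eta^4).
\end{aligned}\tag{4.8}
$$

Write $\gamma_i=\eta(1+t_i)$, and write the final values as $\tilde\eta(1+\tilde t_i)$. By (4.8),

$$1+\tilde t_1=(1+t_1)\,\frac{1-8\eta^2[(1-\theta)+(2-\theta)t_2+t_2^2]}{1-8\eta^2(1-\theta)}+O(\eta^2\omega+\eta^3).$$

Thus

$$\tilde t_1=t_1-8(2-\theta)\eta^2t_2+O(\eta^2(t_1^2+t_2^2+\omega+\eta)).$$

The same holds with the indices exchanged. Taking half the sum and half the difference proves the lemma. ∎

By (4.5), the angles can drift by $O(\eta^2)$ in one step. We need to follow about $\eta^{-4}$ steps, so the following cancellation is essential.

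**Lemma 4.4** Let $X_k,\dots,X_{k+3}$ be states, each the successor of the one before. Suppose that the first three are admissible at their indices and that the fourth has $|\xi|\le1$. The parameter is $\eta$, except that for $\theta=0$ it may vary from state to state within $[\eta/2,\eta]$. Then

$$\alpha_{k+3}=\varphi_k+\pi+O(\eta^4).$$

Proof: Put $\alpha_{k-1}=\varphi_k$, and let $d,\gamma$ be the values in $X_k$. Over the four states, $\gamma$ varies by $O(\eta^3)$ and $d$ by $O(\eta^4)$.

For $i\in\{k,k+2\}$, let $\hat u$ be the null vector of $E_i$ given in (4.3). By symmetry of $E_i$,

$$\hat u^T(H+E_{i+1})u_{i+1}=\hat u^TE_iu_i/\rho_i=0.$$

The vectors $\hat u$ and $u_{i+1}$ have the form $(a,-\gamma^Ta+O(\eta^3))$, with $a=a(\alpha_{i-1})$ and $a=a(\alpha_{i+1})$ respectively. Put $\Gamma=\gamma\gamma^T-\gamma h^T-h\gamma^T$. Expanding the last identity gives

$$a(\alpha_{i-1})^T\big[I+\Gamma+K(d,\gamma,\alpha_i)\big]a(\alpha_{i+1})=O(\eta^4).$$

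By (4.5), $\alpha_{i+1}=\alpha_{i-1}+\pi/2+\zeta_i$ with $\zeta_i=O(\eta^2)$. Since $\Gamma$ and $K$ are $O(\eta^2)$, it follows that

$$\zeta_i=\Psi(\alpha_{i-1},\alpha_i)+O(\eta^4),\qquad
\Psi(\varphi,\alpha)=a(\varphi)^T\Gamma a'(\varphi)-d\gamma_1\gamma_2\frac{\sin2(\alpha-\varphi)}{\sin2\alpha}.$$

As $\Gamma$ is symmetric, $\Psi(\varphi+\pi/2,\alpha+\pi/2)=-\Psi(\varphi,\alpha)$. The first derivatives of $\Psi$ are $O(\eta^2)$ near the angles in question, and

$$(\alpha_{k+1},\alpha_{k+2})=(\alpha_{k-1},\alpha_k)+(\pi/2,\pi/2)+O(\eta^2).$$

Therefore $\zeta_k+\zeta_{k+2}=O(\eta^4)$, as claimed. ∎

## 5. SLOW RUNS OF THE ALGORITHM

The coordinates $\xi$ and $z$ are unstable, by (4.6) and Lemma 4.3. A topological shooting argument, in the spirit of Ważewski's principle, provides initial values for which both stay bounded.

**Theorem 5.1** There are absolute constants $\tau,c_0,C_0>0$ with the following property. Let $\theta\in\{0,1\}$, $0<d_0\le1/2$, $\eta_0>0$ and $N\in\{1,2,\dots,\infty\}$. Suppose that

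$$\eta_{j+1}=\eta_j-8(1-\theta)\eta_j^3,\qquad\sum_{0\le j<N}\eta_j^4\le\tau.$$

Let $H$ be given by (4.1) with $\eta=\eta_0$. Then there are $x_0\ne0$ and $B_0\in Z$, with $\|B_0-H\|_F\le2d_0$, for which the run of (1.1) on $\frac12x^THx$ satisfies

$$c_0d_0\,\eta_{\lfloor k/4\rfloor}^2\le q_k\le C_0d_0\,\eta_{\lfloor k/4\rfloor}^2\qquad(0\le k<4N).\tag{5.1}$$

Proof: Fix an absolute $\varepsilon\in(0,1/40]$ so small that the remainders in Lemma 4.3 satisfy $|R_i|\le\varepsilon\eta^2$ whenever $|w|,|z|\le\varepsilon$ and $\omega,\eta\le\varepsilon^2$. Under these conditions,

$$|\tilde w|\le\varepsilon,\qquad\text{and}\qquad\pm\tilde z>\varepsilon\ \text{ if }z=\pm\varepsilon.\tag{5.2}$$

The constant $\tau$ is chosen small in terms of $\varepsilon$. Note that $\eta_j/2\le\eta_{j+1}\le\eta_j\le\tau^{1/4}$. At index $k$ we describe states by the coordinates $(d,w,z,\varphi,\alpha,\xi)$, taken with respect to $\eta_{\lfloor k/4\rfloor}$. Assume first that $N$ is finite.

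*Step 1: a modified iteration.* Take parameters

$$\xi_0,\dots,\xi_{4N-1}\in[-1,1],\qquad z_0,\dots,z_{N-1}\in[-\varepsilon,\varepsilon],$$

and put $\xi_{4N}=z_N=0$. Let $X_0$ have coordinates $(d_0,0,z_0,\alpha_{-1}^*,\alpha_0^*,\xi_0)$. Given $X_k$, let $Y_{k+1}$ be its successor. Obtain $X_{k+1}$ from $Y_{k+1}$ by the following changes.

1. Replace $\alpha$ by the nearest point of $[\alpha_{k+1}^*-\varepsilon^2,\alpha_{k+1}^*+\varepsilon^2]$.
2. Replace $\xi$ by $\xi_{k+1}$.
3. If $k+1=4j$, replace $z$ by $z_j$.

By induction, $X_k$ is $(k,\eta_{\lfloor k/4\rfloor})$-admissible for all $k\le4N$. Indeed, the conditions on the angles and on $\xi$ hold by construction. By (4.4), $\log(d_k/d_0)=O(\tau)$, so

$$d_0/2\le d_k\le2d_0\le1.\tag{5.3}$$

At indices divisible by four, $|w|,|z|\le\varepsilon$, by (5.2) and change 3. In between, $\gamma$ moves by $O(\eta^3)$, so $|\gamma_i-\eta|\le2\varepsilon\eta+O(\eta^3)\le\eta/10$. All the states depend continuously on the parameters.

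*Step 2: removing changes 2 and 3.* Let $\sigma_k$ be the sign of $\nu$ in $X_k$, which depends only on $k$. Consider the $5N$ functions

$$\sigma_k\big(\xi(Y_{k+1})-\xi_{k+1}\big)\quad(0\le k<4N),\qquad z(Y_{4j+4})-z_{j+1}\quad(0\le j<N).$$

Suppose that $\xi_k=\pm1$. By (4.6), $\pm\sigma_k\beta(Y_{k+1})$ is at least a positive constant times $\eta^2$. The first term in the expression (4.2) for $\beta(Y_{k+1})$ is $O(\eta^3)$. Hence $\pm\sigma_k\xi(Y_{k+1})>1$, and the $k$th function of the first group has the sign of $\xi_k$.

If $z_j=\pm\varepsilon$, then by (5.2) the $j$th function of the second group has the sign of $z_j$. By Lemma 2.3, all $5N$ functions vanish for some choice of the parameters. For this choice, changes 2 and 3 have no effect.

*Step 3: removing change 1.* Suppose that $X_i=Y_i$ for $1\le i\le k$, where $k<4N$. Let $\alpha_0,\dots,\alpha_{k+1}$ be the angles $\alpha$ of $X_0,\dots,X_k,Y_{k+1}$. Put $\alpha_{-1}=\varphi_0$ and $\Delta_i=\alpha_i-\alpha_i^*$.

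We have $\Delta_{-1}=\Delta_0=0$. By (4.5), $\Delta_1$ and $\Delta_2$, when defined, are $O(\eta_0^2)$. By Lemma 4.4,

$$\Delta_{i+3}=\Delta_{i-1}+O(\eta_{\lfloor i/4\rfloor}^4)\qquad(0\le i\le k-2).$$

Summation gives $\Delta_{k+1}=O(\eta_0^2+\tau)=O(\sqrt\tau)$. For small $\tau$, then, $|\Delta_{k+1}|<\varepsilon^2$ and $X_{k+1}=Y_{k+1}$. By induction, each $X_{k+1}$ is the successor of $X_k$.

*Step 4: the run.* Put $B_0=H+E_0$ and $x_0=-H^{-1}B_0u_0$. Then $\|E_0\|_F=d_0(1+O(\eta_0))\le2d_0$. By (3.5) and Lemma 4.2, the run has the error matrices represented by the $X_k$, and $s_k=\rho_0\cdots\rho_{k-1}u_k$.

The eigenvalues of $H$ and $B_k$ lie in $[1/2,3]$, and $1\le\|u_k\|\le2$. Since $Hx_k=-B_ks_k$, the quotient $q_k/|\rho_k|$ lies between two positive absolute constants. Now (4.5) and (5.3) give (5.1).

Finally let $N=\infty$. For each finite $M$, consider the pairs $(\xi_0,z_0)\in[-1,1]\times[-\varepsilon,\varepsilon]$ for which the first $4M$ unmodified successors of $X_0$ are admissible and satisfy (5.3). These sets are compact, nested, and nonempty by Steps 1–3. Step 4 applies to any point of their intersection. ∎

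## 6. CONVERGENCE

**Theorem 6.1** Let $\kappa\ge2$ and $0<\delta\le1/20$.

(a) For every graph $G$ and every problem in $\mathcal C(G,\kappa,\delta)$, iteration (1.1) is well defined, each $B_k$ is positive definite, $q_k\le1/8$, and $\sum_kq_k^2\le9\delta^2$. In particular, the convergence is Q-superlinear and

$$W_k\le\big(3\delta/\sqrt k\big)^k\qquad(k\ge1).$$

(b) There are absolute constants $c,C>0$ such that, if some component of $G$ is not complete, then

$$W_k\ge\big(c\delta/\sqrt k\big)^k\qquad(k\ge1).$$

This holds even if $f$ is required to be quadratic. Moreover, the class then contains a problem with $f(x)=\frac12\|x\|^2$ for which

$$\frac{c\delta}{k+1}\le q_k\le\frac{C\delta}{k+1}\qquad\text{for all }k\ge0.\tag{6.1}$$

(c) If every component of $G$ is complete, there is $c_1=c_1(n,\kappa)>0$ such that

$$W_k\le(24\delta)^k\exp(-c_1k^2)\qquad(k\ge1).$$

If in addition $G$ has an edge, then $W_k\ge(\delta/3)^k\,2^{-k^2}$.

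Proof: Dividing $f$ and $B_0$ by $\mu$ does not change the iterates, so we take $\mu=1$ in the upper bounds.

(a): We prove by induction that

$$\|e_k\|\le8^{-k}\|e_0\|,\qquad\|E_k\|_F^2+\sum_{j<k}r_j^2\le\delta^2\Big(1+\sum_{j<k}64^{-j}\Big)\le\Big(\frac{3\delta}2\Big)^2.\tag{6.2}$$

This holds for $k=0$. If it holds for $k$, then $B_k\succeq(1-3\delta/2)I$. Also $g(x_k)=He_k+p_k$, where

$$\|p_k\|\le\tfrac12L\|e_k\|^2\le\tfrac12\delta8^{-k}\|e_k\|.$$

From $B_ke_{k+1}=E_ke_k-p_k$ we obtain $q_k\le2\delta/(1-3\delta/2)\le1/8$. Hence $x_{k+1}\in U$ and

$$\|J_k-H\|_F\le L\|e_k\|\le\delta8^{-k}.\tag{6.3}$$

Now (3.3) completes the induction.

Next, $He_{k+1}=-E_ks_k-p_k$ and $\|s_k\|\le\frac98\|e_k\|$, so

$$q_k\le\tfrac98r_k+\tfrac12\delta8^{-k}.\tag{6.4}$$

By (6.2), $(\sum q_k^2)^{1/2}\le\frac{27}{16}\delta+\delta\le3\delta$. The inequality of the arithmetic and geometric means gives $q_0\cdots q_{k-1}\le(3\delta/\sqrt k)^k$.

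(b): A connected graph that is not complete has two vertices at distance two. So it contains an induced path on three vertices, and by Lemma 3.2 it suffices to treat that path.

Apply Theorem 5.1 with $d_0=\delta/4$. We may assume $\tau$ so small that $\|h\|\le1/3$. Then the eigenvalues of $H$, and of $H\oplus I$, lie in $[2/3,4/3]$, and $\|E_0\|_F\le\delta/2$. The resulting problems belong to the class, with $\mu=2/3$ and $L=0$.

For the first assertion take $\theta=1$, $N=k$ and $\eta_j=(\tau/k)^{1/4}$. By (5.1), each of $q_0,\dots,q_{k-1}$ is at least $c_0\sqrt\tau\,\delta/(4\sqrt k)$.

For the second take $\theta=0$, so that $H=I$, and $N=\infty$. For a small absolute constant $\eta_0$,

$$16\le\eta_{j+1}^{-2}-\eta_j^{-2}\le20 .$$

Hence $\sum_j\eta_j^4\le\eta_0^4+\eta_0^2/16\le\tau$, and $(j+1)\eta_j^2$ lies between two positive absolute constants. So (5.1) gives (6.1).

(c): The Hessian is block diagonal on the ball $U$, so there each block of $g$ depends only on its own variables. Both the linear system and the minimization in (1.1) split into blocks. Each block either starts at its solution and stays there, or is a problem of the class for a complete graph. It therefore suffices to prove the upper bound when $G$ is complete.

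Fix $k$ with $e_k\ne0$. Let $\ell\ge0$ be an integer, and put $t=\delta8^{-\ell}$ and $m=\ell+\lceil\log_8(6\kappa)\rceil$. We count the indices $j<k$ with $r_j\ge t$.

Let $m\le j<k$. Let $u,\bar u$ be the unit vectors along $s_j,s_{j+1}$, and put

$$Q=I-uu^T,\qquad\bar Q=I-\bar u\bar u^T,\qquad v=E_ju.$$

Apply Lemma 2.2(c) to $E_j$ and then to $E_jQ$, both times with $z=u$. This gives

$$\Phi_t(E_j)-\Phi_t(E_jQ\bar Q)\ge\frac{(v^Tu)^2+(v^TQ\bar u)^2}{t^2+r_j^2}\ge\frac{(v^T\bar u)^2}{2(t^2+r_j^2)},$$

since $v^T\bar u=v^TQ\bar u+(v^Tu)(u^T\bar u)$. By (3.2) and (6.3), $\|E_{j+2}-\bar QQE_jQ\bar Q\|\le2\delta8^{-j}$. So Lemma 2.2(a) and (b) yield

$$\Phi_t(E_{j+2})\le\Phi_t(E_j)-\frac{(v^T\bar u)^2}{2(t^2+r_j^2)}+2n8^{\ell-j}.\tag{6.5}$$

By (3.4), $B_{j+1}\bar u$ is a positive multiple of $v+p$ for some $p$ with $\|p\|\le\delta8^{-j}\le t/(6\kappa)$. By (6.2), $B_{j+1}$ is positive definite with condition number at most $2\kappa$. Hence $\bar u^T(v+p)\ge\|v+p\|/(2\kappa)$. If $r_j\ge t$, it follows that

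$$v^T\bar u\ge\frac{r_j-(1+2\kappa)\|p\|}{2\kappa}\ge\frac{r_j}{4\kappa},$$

and the fraction in (6.5) is at least $1/(64\kappa^2)$.

Sum (6.5) over $m\le j<k$, and use Lemma 2.2(a) and (6.2). We obtain

$$\#\{j<k:r_j\ge\delta8^{-\ell}\}\le m+64\kappa^2\big[2n\log(1+3\cdot64^\ell)+n\big]\le A(\ell+1),$$

where $A\ge1$ depends only on $n$ and $\kappa$.

Choose $\ell=\lfloor k/(4A)\rfloor-1$. If $\ell\ge0$, then at least $k/2$ of the indices $j<k$ satisfy both $j\ge\ell$ and $r_j<\delta8^{-\ell}$. For these, (6.4) gives $q_j\le3\delta8^{-\ell}$. For all others, $q_j\le3\delta$ by (a). Thus

$$\|e_k\|/\|e_0\|\le(3\delta)^k8^{-\ell k/2}\le(24\delta)^k8^{-k^2/(8A)}.$$

If $\ell=-1$, the same inequalities follow directly from (a).

For the lower bound it suffices, by Lemma 3.2, to consider $f(x)=\frac12\|x\|^2$ with the complete graph on two vertices. Choose unit vectors $s_{-1},s_0$ at angle $\pi/4$. Put $E_0=\delta(I-s_{-1}s_{-1}^T)$ and $x_0=-B_0s_0$. Let $\psi_j\in[0,\pi/2]$ be the angle between the lines of $s_{j-1}$ and $s_j$.

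By (3.5), $E_j$ is $\delta_j$ times the projector onto $s_{j-1}^\perp$, where $\delta_0=\delta$ and $\delta_{j+1}=\delta_j\cos^2\psi_j$. Also

$$s_{j-1}^T(I+E_{j+1})s_{j+1}=s_{j-1}^TE_js_j=0.$$

So the line of $s_{j+1}$ is within an angle $\arcsin\delta_{j+1}$ of $s_{j-1}^\perp$, and

$$|\psi_{j+1}-\pi/4|\le|\psi_j-\pi/4|+\pi\delta_{j+1}/2.$$

Since $\frac\pi2\sum_{j\ge1}(3/4)^j\delta<\pi/12$, induction gives $|\psi_j-\pi/4|\le\pi/12$ and $\delta_j/4\le\delta_{j+1}\le3\delta_j/4$, and no step vanishes. Finally $x_{j+1}=-E_js_j$ and $x_j=-B_js_j$, so

$$q_j\ge\frac{\delta_j\sin\psi_j}{1+\delta}\ge\frac{\delta\,4^{-j}}3.$$

Multiplying over $j<k$ completes the proof. ∎

By (6.1), the relative error of that run lies between $(c\delta)^k/k!$ and $(C\delta)^k/k!$. Its R-order and its Q-order are therefore both one.

In [9], the structure is the exact zero pattern of $\nabla^2f$ on its domain. The three-variable examples with $\theta=1$ have exactly the pattern of the path. For the other examples, scale $x_0$ so that $\|x_0\|<1$, and add to $f$ the sum of $\phi(x_i)\phi(x_j)$ over the edges $ij$ of $G$. Here $\phi$ is a small nonzero smooth function with compact support outside $[-1,1]$. The pattern becomes exactly $G$, and the error ratios are unchanged.

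## 7. CONCLUSION

For every irreducible sparseness structure other than the full one, the bound $(3\delta/\sqrt k)^k$ for iteration (1.1) can be improved only in its constant. Sparseness thus has a price in the worst case. If the structure is ignored and the full update is applied to the same problems from the same starting data, Theorem 6.1(c) gives an error of order $\exp(-c_1k^2)$, up to a geometric factor.

The slow runs come from a special choice of two unstable coordinates, and no claim is made about typical starting data. Nor do the results cover the variant in [9] that discards small components of the step. The examples for the bound $(c\delta/\sqrt k)^k$ must depend on $k$, because $\sum q_k^2<\infty$ forces $\|e_k\|^{1/k}=o(k^{-1/2})$ on each fixed run. Whether a fixed run can be essentially slower than (6.1) is left open.
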